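\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{remark}{Remark}
\newcommand{\GF}{\mathrm{GF}}

\begin{document}

\title{On Vector versus Scalar Linear Solvability of Multicast Networks: A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On some multicast networks, vector linear network coding (LNC) needs a smaller alphabet than scalar LNC. The main theorem of Sun, Yang, Long, Yin and Li asserts this for every prime $p$ and infinitely many alphabet sizes $p^L$. Other proofs use maximum rank distance codes, colorings of $q$-Kneser graphs, or the Lov\'asz local lemma. This paper gives a proof that uses only basis extension and the pigeonhole principle. For every prime power $q$ and every $L\geq 2$, it presents an explicit multicast network of source dimension $3$ that has a vector linear solution of dimension $L$ over $\GF(q)$, but no scalar linear solution over any field with fewer than $q^{L(L+1)/2}$ elements. A second count shows that $q^L$ is the smallest alphabet size for which this network has any solution, linear or not.
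\end{abstract}

\begin{IEEEkeywords}
Vector network coding, scalar network coding, multicast networks, alphabet size, pigeonhole principle.
\end{IEEEkeywords}

\section{Introduction}

In \emph{scalar} linear network coding (LNC) \cite{LYC,KM}, an edge carries one element of a finite field, and a node sends out linear combinations of what it receives. In \emph{vector} LNC \cite{Medard,EF}, an edge carries a vector in $\GF(q)^L$, and the coefficients of the combinations are $L\times L$ matrices.

A single-source multicast network has a scalar linear solution over every sufficiently large field \cite{Jaggi}, so the natural question is whether vector LNC can manage with a smaller alphabet. Ebrahimi and Fragouli \cite{EF} conjectured that it sometimes can. The main theorem of Sun, Yang, Long, Yin and Li \cite[Corollary 11]{Sun} answers the conjecture in the following form.
\begin{itemize}
\item Given any prime $p$, there are infinitely many $L$ such that some multicast network has a vector linear solution over $\GF(p)^L$ and no scalar linear solution over any $\GF(q')$ with $q'\leq p^L$.
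\end{itemize}

The argument in \cite{Sun} combines solvability criteria for a five-layer family of networks, one of them taken from \cite{SLL}, with a study of the divisors of $p^L-1$. It then attaches a combination network to exclude the smaller fields. The simplest proof we know of is due to Etzion and Wachter-Zeh \cite{EW}, who also obtained a far larger gap between the two alphabet sizes. Their vector solution, for a network of source dimension $4$, is built from a maximum rank distance (MRD) code consisting of $q^{2L(L+1)}$ matrices of size $2L\times 2L$ at pairwise rank distance at least $L$. Source dimension $3$ is treated with subspace codes in \cite{EW,EZ}, and Liu \emph{et al.} \cite{Liu} handle generalized combination networks with the Lov\'asz local lemma and MRD codes. In these works the main task is to find the vector solution. Cai \emph{et al.} \cite{Cai} introduced \emph{Kneser networks}, which have a vector solution by definition. The difficulty then lies in excluding scalar solutions. For source dimension $2$, they do so through the chromatic number of $q$-Kneser graphs, or through the Erd\H{o}s--Ko--Rado theorem for vector spaces with its equality case.

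This paper presents a network on which both tasks are immediate. It has a middle node for \emph{every} $3L\times L$ matrix, and a receiver for \emph{every} set of matrices, of whatever size, whose columns span $\GF(q)^{3L}$. For every prime power $q$ and every $L\geq 2$, we show the following.
\begin{itemize}
\item The network has a vector linear solution over $\GF(q)^L$, whereas a scalar linear solution over $\GF(q')$ requires $q'\geq q^{L(L+1)/2}>q^L$. This contains the theorem quoted above.
\item The network has no solution over an alphabet smaller than $q^L$, even a nonlinear one. This recovers the additional conclusion of \cite[Theorem 4]{Sun} that smaller alphabets admit no vector linear solution.
\end{itemize}
The proofs use no extension field, no auxiliary code and no result from the works cited.

Two ideas are borrowed. Letting the intended code dictate the receivers is the idea of the Kneser networks \cite{Cai}, which are the closest relatives of our network, and it is akin to the construction of networks from matroids \cite{DFZ}. Sorting the middle nodes by the direction of their scalar coding vectors appears in \cite{LL} and, for source dimension $3$, in \cite{EW}. What we add is to admit spanning sets of every size, which reduces the bound on each class of nodes to a one-line count.

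Section II fixes the model. Section III constructs the network, proves the two statements, and compares the construction with earlier ones. Section IV is a summary.

\section{Preliminaries}

We use the model of \cite{Sun}. A \emph{multicast network} is a finite acyclic directed multigraph with one source $s$ and a set of receivers. The sets of edges entering and leaving a node $v$ are $In(v)$ and $Out(v)$. The \emph{source dimension} is $\omega=|Out(s)|$, and each receiver must be joined to $s$ by $\omega$ edge-disjoint paths.

In a \emph{code} over a finite alphabet $\Sigma$ with $|\Sigma|\geq 2$, the edges in $Out(s)$ carry the components of a message $\mathbf{x}\in\Sigma^\omega$. Every other edge carries an element of $\Sigma$ that is a function of the data entering its tail. The code is a \emph{solution} if the data entering each receiver determine $\mathbf{x}$.

A \emph{vector linear code over $\GF(q)^L$} has $\Sigma=\GF(q)^L$. It is specified by an $L\times L$ \emph{local encoding kernel} $\mathbf{K}_{d,e}$ over $\GF(q)$ for each $d\in In(v)$ and $e\in Out(v)$, $v\neq s$. With $\mathbf{x}$ written as a row vector of length $\omega L$, edge $e$ carries $\mathbf{x}\mathbf{F}_e$, where the $\omega L\times L$ \emph{global encoding kernels} are given by
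\[
[\mathbf{F}_e]_{e\in Out(s)}=\mathbf{I},\qquad
\mathbf{F}_e=\sum_{d\in In(v)}\mathbf{F}_d\mathbf{K}_{d,e}\quad\text{for } e\in Out(v),\ v\neq s.
\]
Such a code is a solution exactly when $[\mathbf{F}_e]_{e\in In(t)}$ has rank $\omega L$ for every receiver $t$. A \emph{scalar linear code} is the case $L=1$, in which the global encoding kernels are column vectors of length $\omega$.

\section{A Multicast Network Separating Vector LNC from Scalar LNC}

In this section, we first define the network and then compare its vector and scalar linear solvability. The proof of the main theorem is complete at the end of Section III.B.

\subsection{The Network Construction}

Fix a prime power $q$ and an integer $L\geq 2$. Let $\mathcal{M}$ be the set of all $3L\times L$ matrices over $\GF(q)$, so that $|\mathcal{M}|=q^{3L^2}$. For $S\subseteq\mathcal{M}$, let $r(S)$ be the dimension of the subspace of $\GF(q)^{3L}$ spanned by all columns of all matrices in $S$. Each of the $L$ columns of a matrix in $S$ lies in this subspace, so
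\begin{equation}\label{eq:count}
|S|\leq q^{L\,r(S)}.
\end{equation}
Call $S$ \emph{spanning} if $r(S)=3L$.

\begin{algorithm}
Build a four-layer network $\mathcal{N}(q,L)$ as follows.
\begin{itemize}
\item Join the source $s$ to a node $u$ by three parallel edges $d_1,d_2,d_3$.
\item For each $\mathbf{A}\in\mathcal{M}$, add a middle node $v_{\mathbf{A}}$ and one edge $e_{\mathbf{A}}$ from $u$ to $v_{\mathbf{A}}$.
\item For each spanning set $S\subseteq\mathcal{M}$, add a receiver $t_S$ with one incoming edge from each $v_{\mathbf{A}}$, $\mathbf{A}\in S$. \hfill$\blacksquare$
\end{itemize}
\end{algorithm}

A spanning set has at least three members, so each receiver is joined to $s$ by three edge-disjoint paths. Hence $\mathcal{N}(q,L)$ is a multicast network of source dimension $3$.

\subsection{Vector and Scalar Linear Solvability}

\begin{theorem}\label{thm:main}
Let $q$ be a prime power and $L\geq 2$. The network $\mathcal{N}(q,L)$ is vector linearly solvable over $\GF(q)^L$. If it is scalar linearly solvable over $\GF(q')$, then
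\[
q'\geq q^{L(L+1)/2}>q^L.
\]
\end{theorem}

\begin{proof}
Take the three $L\times L$ blocks of $\mathbf{A}$, from top to bottom, as the local encoding kernels of $(d_1,e_{\mathbf{A}})$, $(d_2,e_{\mathbf{A}})$, $(d_3,e_{\mathbf{A}})$, and let $v_{\mathbf{A}}$ forward what it receives. The global encoding kernels entering $t_S$ are then the matrices in $S$, which together have rank $r(S)=3L$. This is a vector linear solution.

Now consider a scalar linear solution over $\GF(q')$, and let $\mathbf{f}_{\mathbf{A}}\in\GF(q')^3$ be the global encoding kernel of $e_{\mathbf{A}}$. The kernel of every edge leaving $v_{\mathbf{A}}$ is a multiple of $\mathbf{f}_{\mathbf{A}}$. For each of the $q'^2+q'+1$ one-dimensional subspaces $\ell$ of $\GF(q')^3$, put
\[
S_\ell=\{\mathbf{A}\in\mathcal{M}:\mathbf{f}_{\mathbf{A}}\in\ell\}.
\]
Suppose that $r(S_\ell)\geq 2L$. By basis extension, $L$ further columns suffice to span $\GF(q)^{3L}$, so $S_\ell\cup\{\mathbf{B}\}$ is spanning for some $\mathbf{B}\in\mathcal{M}$. All kernels entering the receiver of this set lie in the span of $\ell$ and $\mathbf{f}_{\mathbf{B}}$. They have rank at most $2$, a contradiction.

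Thus $r(S_\ell)\leq 2L-1$ for every $\ell$. Since the sets $S_\ell$ cover $\mathcal{M}$, inequality (\ref{eq:count}) gives
\[
q^{3L^2}\leq (q'^2+q'+1)\,q^{L(2L-1)}<(q'+1)^2\,q^{L(2L-1)}.
\]
Therefore $q'+1$ exceeds the integer $q^{L(L+1)/2}$. Finally, $L(L+1)/2>L$ because $L\geq 2$.
\end{proof}

Taking $q=p$ yields the main theorem of \cite{Sun}, with every $L\geq 2$ in place of infinitely many $L$.

\begin{corollary}\label{cor:main}
For every prime $p$ and every $L\geq 2$, the multicast network $\mathcal{N}(p,L)$ has a vector linear solution over $\GF(p)^L$ and no scalar linear solution over any $\GF(q')$ with $q'\leq p^L$.
\end{corollary}

\subsection{Optimality of the Alphabet Size}

The construction in \cite[Theorem 4]{Sun} also excludes vector linear solutions over smaller alphabets, by means of the attached combination network. The network $\mathcal{N}(q,L)$ has this property as it stands. The proof combines (\ref{eq:count}) with the double count familiar from the Plotkin bound.

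\begin{proposition}\label{prop:opt}
If $\mathcal{N}(q,L)$ has a solution over an alphabet $\Sigma$ of size $n\geq 2$, then $n\geq q^L$. In particular, it has no vector linear solution over $\GF(q')^{L'}$ when $q'^{L'}<q^L$.
\end{proposition}

\begin{proof}
Let $g_{\mathbf{A}}(\mathbf{x})\in\Sigma$ be the data on $e_{\mathbf{A}}$ when the message is $\mathbf{x}\in\Sigma^3$. We count the triples $(\mathbf{A},\mathbf{x},\mathbf{y})$ with $\mathbf{x}\neq\mathbf{y}$ and $g_{\mathbf{A}}(\mathbf{x})=g_{\mathbf{A}}(\mathbf{y})$.

For fixed $\mathbf{A}$, the map $g_{\mathbf{A}}$ splits the $n^3$ messages into at most $n$ classes. By the Cauchy--Schwarz inequality, at least $n^5-n^3$ ordered pairs $(\mathbf{x},\mathbf{y})$ qualify. For fixed $\mathbf{x}\neq\mathbf{y}$, the set of qualifying $\mathbf{A}$ is not spanning, since otherwise its receiver could not tell $\mathbf{x}$ from $\mathbf{y}$. By (\ref{eq:count}), this set has at most $q^{L(3L-1)}$ members. Consequently,
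\[
q^{3L^2}(n^5-n^3)\leq (n^6-n^3)\,q^{L(3L-1)},
\]
that is,
\[
q^L\leq\frac{n^3-1}{n^2-1}=n+\frac{1}{n+1}.
\]
As $q^L$ and $n$ are integers, $q^L\leq n$.
\end{proof}

\subsection{Comparison with Earlier Constructions}

In a Kneser network \cite[Definition 12]{Cai}, the middle nodes are the $L$-dimensional subspaces of $\GF(q)^{\omega L}$, and each receiver is attached to exactly $\omega$ of them. For $\omega=2$, the subspaces that share a scalar coding direction are therefore only forced to intersect pairwise, and an extremal theorem is needed to bound their number. In $\mathcal{N}(q,L)$, one receiver can be attached to a whole class $S_\ell$. This restricts the span of the class, and (\ref{eq:count}) takes the place of the extremal theorem. In contrast with \cite{EW,Liu}, no family of matrices with prescribed ranks has to be found, because all matrices are used.

The cost is a larger network, which is not minimal in the sense of \cite{Cai}. Many of its receivers can be dropped. Choosing a basis among the columns shows that every spanning set has a spanning subset of at most $3L$ matrices. Both proofs above therefore remain valid if only the receivers $t_S$ with $|S|\leq 3L$ are kept. This leaves at most $q^{9L^3}$ receivers, whereas the network of source dimension $4$ in \cite{EW} has fewer than $q^{4L(L+1)}$, each with five incoming edges.

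\begin{remark}
In \cite{Sun}, the main theorem is derived from an intermediate assertion \cite[Proposition 9 and Theorem 10]{Sun}: for suitable $L$, a member of the five-layer family studied there is vector linearly solvable over $\GF(p)^L$ and not scalar linearly solvable over $\GF(p^L)$. We neither use nor prove this assertion, and its proof in the arXiv version has a gap. The criterion \cite[Lemma 8]{Sun} requires the matrices assigned to one node to have pairwise invertible differences. The proof of Proposition 9 selects $\lceil(2^{6l+1}-1)/22\rceil$ matrices of the form $\mathrm{diag}(\mathbf{G}_1^{7j},\mathbf{G}_2^{3k})$, where $l\geq 3$ and $j$ takes only $73$ values. Two of them share the same $j$, so their difference is singular. The proof of Theorem 10 likewise uses matrices with a common diagonal block. The instances in \cite{Sun} based on Mersenne primes do not rely on this step, and the main theorem itself holds by \cite{EW} or by Corollary \ref{cor:main}.
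\end{remark}

\section{Summary}

For every prime power $q$ and every $L\geq 2$, the network $\mathcal{N}(q,L)$ has a vector linear solution over $\GF(q)^L$ by its very definition, and no smaller alphabet admits a solution. In a scalar linear solution, the columns of the matrices that share a coding direction span fewer than $2L$ dimensions. Counting matrices then shows that the field has at least $q^{L(L+1)/2}$ elements. This proves the main theorem of \cite{Sun}, and with it the conjecture of \cite{EF}, by elementary linear algebra.

\end{document}
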